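# Multi-Day Return Quantiles without the Overlap Penalty: Hedged Quantile Regression for Stochastic Volatility Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how precisely the quantiles of $h$-day returns can be estimated from $T$ overlapping observations without a parametric model. Ordinary quantile regression has a standardized error of order $\sqrt{h/T}$ under short memory. We add to the check loss the gains from delta-hedging it. Suppose that the log price is a stochastic volatility martingale with stationary increments, imperfect leverage and finite moments of all orders. If volatility and the regressors have short memory, the new estimator has error of order $T^{-1/2}$, uniformly over $1\le h\le T$. With memory parameter $d<1/2$ the rate is $T^{d-1/2}$. Both rates are minimax away from the median, and neither requires the linear quantile model to be correct. Under short memory, with $h\to\infty$ and $h/T\to0$, the estimator is asymptotically normal. Its variance is an explicit multiple of the long-run variance of realized variance, or of whichever unbiased variance proxy is used. Minimizing over tradable proxies gives the local efficiency bound of the martingale model.

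**JEL:** C14, C22, C58, G17

**Keywords:** multi-period Value-at-Risk, quantile regression, overlapping observations, realized variance, efficiency bound

## 1 Introduction

Risk limits and capital requirements depend on return quantiles over weeks or months, and a sample contains few disjoint periods of that length. One response is to fit a daily model and iterate it, as in Andersen et al. (2003). This uses every observation but inherits the errors of the model. Another is to run the quantile regression of Koenker and Bassett (1978) directly on multi-day returns. Žikeš and Baruník (2016) do this with realized measures as regressors; see also Ghysels, Plazzi and Valkanov (2016). The direct method needs no model for the dynamics, but consecutive windows overlap, so $T$ of them are worth only about $T/h$ observations. Žikeš and Baruník identify this overlap as the obstacle to testing their multi-day models, and their return data barely separate the competing models at five and ten days.

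This paper shows that the loss of the factor $h$ can be avoided. Up to a linear term, the check loss is the payoff of a put option on the $h$-day return. If the log price is a martingale, the gains from hedging this put have mean zero, so adding them does not change the population problem. We use the Gaussian hedge with constant variance. This hedge is wrong for the processes of interest, yet it removes the dependence of the convergence rate on the horizon.

We work with stationary stochastic volatility models in which part of the price risk is independent of the volatility shocks and all moments are finite. Jumps, imperfect leverage, rough volatility and long memory are allowed. There are three main results.

First, the hedged estimator satisfies a finite-sample error bound that does not depend on $h$. It is of the same order as the usual bound for the sample mean of squared daily returns, and it is minimax away from the median. Second, under short memory and for $h\to\infty$ with $h/T\to0$, the standardized intercept has asymptotic variance
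$$\frac1T\cdot\frac{\omega^2}{2\sigma^2}\left(\frac{\alpha(1-\alpha)}{\phi(z)^2}-1\right),\qquad z=\Phi^{-1}(\alpha).$$
Here $\alpha$ is the quantile level, $\sigma^2$ is the daily variance, and $\omega^2$ is the long-run variance of the realized measure used in the hedge. Realized variance thus acquires a role beyond that of a regressor, at any fixed sampling frequency. Third, in the same regime no estimator that is regular in the martingale model does better than this formula evaluated at the smallest attainable $\omega^2$.

The ingredients have a history. Hedging gains are a familiar control variate (Clewlow and Carverhill, 1994). Potters, Bouchaud and Sestovic (2001) apply them to overlapping historical paths to price options, without a convergence theory. The closest statistical work is Neuberger (2012) and Neuberger and Payne (2021), who use the martingale property to estimate long-horizon skewness and kurtosis from daily data; see also Fukasawa and Matsushita (2021). Their arguments rest on exact aggregation identities for moments. Quantiles have been scaled up from shorter returns under self-similarity (Dimitriadis and Halbleib, 2022) or independence of filtered returns (Gatta, Lillo and Mazzarisi, 2025). We know of no earlier horizon-uniform rate for quantiles under nonparametric volatility dynamics.

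Known hedging errors do not give the result. Even in a Gaussian market, hedging an indicator on $h$ equally spaced dates leaves an error of order $h^{-1/4}$ (Gobet and Temam, 2001). With $T/h$ effective windows this suggests the rate $h^{1/4}/\sqrt T$. We instead regroup the errors by calendar day, as Hodrick (1992) does for linear regressions, and show that their daily total stays bounded under short memory. The proofs use conditional normality (Romano and Touzi, 1997) and the coupling coefficients of Wu (2005).

Section 2 describes the framework and Section 3 defines the estimator. Section 4 gives the uniform rate. Section 5 derives the limit distribution and compares competing estimators, Section 6 treats efficiency, and Section 7 concludes.

## 2 Theoretical Framework

The leading example is a logarithmic price
$$X_t=X_0+\int_0^t\sigma_u\,\mathrm d\big(\varrho W_u+\sqrt{1-\varrho^2}\,W^\perp_u\big)+J_t,\qquad|\varrho|<1,\tag{1}$$
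where $J$ is a compensated jump process and the Brownian motion $W^\perp$ is independent of $(\sigma,W,J)$. Given $(\sigma,W,J)$, the daily returns $r_t=X_t-X_{t-1}$ are independent and normal. Hence
$$r_t=m_t+w_t^{1/2}\epsilon_t,\tag{2}$$
where $w_t=(1-\varrho^2)\int_{t-1}^t\sigma_u^2\,\mathrm du$, the term $m_t$ collects leverage and jumps, and the $\epsilon_t$ are iid standard normal and independent of $(m,w)$. Our results use only the representation (2), and none of its components needs to be observed.

Formally, let $\xi_t=(\eta_t,\epsilon_t)$, $t\in\mathbb Z$, be iid. The shock $\eta_t$ takes values in an arbitrary space and is independent of $\epsilon_t\sim N(0,1)$. Let $\mathcal F_t=\sigma(\xi_s:s\le t)$, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. We call a process *causal* if its value at $t$ is a fixed measurable function of $(\xi_t,\xi_{t-1},\dots)$.

We observe $r_t$, a vector of regressors $x_t$, and a variance proxy $v_t$ with $\mathbb E_{t-1}v_t=\mathbb E_{t-1}r_t^2$. The choice $v_t=r_t^2$ is always available. In model (1), realized variance from any fixed number $M$ of intraday returns also qualifies. We write $\sigma^2=\mathbb Er_t^2$ and $R_{a,b}=r_{a+1}+\dots+r_b$.

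## 3 Hedged Quantile Regression

### 3.1 The direct regression

Fix $\alpha\in(0,1)$ and let $\rho_\alpha(u)=(\alpha-\mathbf 1\{u<0\})u$. Let $\Omega_t\subset\mathcal F_t$ be a filtration to which $(r_t,v_t,x_t)$ is adapted. The linear model for the $h$-day quantile is
$$\mathbb P\big(R_{t,t+h}\le\sqrt h\,x_t'\beta\mid\Omega_t\big)=\alpha.\tag{3}$$
The factor $\sqrt h$ puts all horizons on the same scale. We do not assume (3) unless we say so. As in Angrist, Chernozhukov and Fernández-Val (2006), the target is the best linear forecast under check loss,
$$\beta_h=\arg\min_{\beta\in\mathcal B}L(\beta),\qquad L(\beta)=h^{-1/2}\,\mathbb E\rho_\alpha(R_{t,t+h}-\sqrt h\,x_t'\beta),$$
where $\mathcal B$ is compact and convex. The direct estimator $\tilde\beta_h$ minimizes the sample version of $L$ over the windows $t=0,\dots,T-1$.

### 3.2 Hedging the check loss

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\Phi_i(y,v)=\partial_y^i\Phi(y/\sqrt v)$. Consider a window starting at $t$ with threshold $q$. At the start of day $s$ there remain $j=t+h-s+1$ days, and the distance to the threshold is $y=q-R_{t,s-1}$. Define
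$$G_t(q)=\sum_{s=t+1}^{t+h}\Big\{\Big(\Phi_0-\frac{\hat\kappa j}{6}\Phi_3\Big)r_s-\frac12\Phi_1\cdot(r_s^2-v_s)\Big\},\tag{4}$$
with each $\Phi_i$ evaluated at $(y,j\hat\sigma^2)$. Here $\hat\sigma^2$ is $T^{-1}\sum_{t=1}^Tr_t^2$, projected on a fixed compact interval $\mathcal I\subset(0,\infty)$ that contains $\sigma^2$, and $\hat\kappa$ is a skewness adjustment. The hedged estimator $\hat\beta_h$ is any measurable global minimizer over $\mathcal B$ of
$$\hat L(\beta)=\frac1{T\sqrt h}\sum_{t=0}^{T-1}\Big\{\rho_\alpha(R_{t,t+h}-\sqrt h\,x_t'\beta)+G_t(\sqrt h\,x_t'\beta)\Big\}.\tag{5}$$
This criterion is continuous but need not be convex.

If $\hat\sigma^2$ and $\hat\kappa$ are replaced by constants, then $\mathbb E\hat L=L$ exactly, so the use of Gaussian formulas introduces no approximation bias. The simplest version has $\hat\kappa=0$ and $v_t=r_t^2$, and (4) then reduces to $\sum_s\Phi_0r_s$. This version already attains the optimal rate. The other two terms matter for the asymptotic variance.

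## 4 The Overlap Problem

Let $\|\cdot\|_p$ be the $L^p$ norm. In (A3), a star indicates that $\xi_0$ has been replaced by an independent copy. We impose three conditions.

**(A1)** Equation (2) holds, with $(m_t,w_t)$ a fixed measurable function of $(\eta_t,\eta_{t-1},\dots)$. The process $(x_t,v_t)$ is causal, $\mathbb E_{t-1}r_t=0$, and $\mathbb E_{t-1}v_t=\mathbb E_{t-1}r_t^2$.

**(A2)** For every $p\ge1$, the $L^p$ norms of $m_t,w_t,1/w_t,v_t,x_t$ and $\hat\kappa$ are at most $K_p<\infty$. The smallest eigenvalue of $\mathbb Ex_tx_t'$ is at least $1/K_1$.

**(A3)** The vector $Y_t=(r_t,m_t,w_t,x_t)$ satisfies $\|Y_k-Y_k^*\|_p\le K_p\delta_k$ for all $k\ge0$ and $p\ge1$, where $\sum_k\delta_k^2=1$.

Assumption A1 excludes models such as GARCH, in which the whole return shock feeds into volatility. Assumption A3 asks only for square summability. For example, in (1) let $\log\sigma_u=\int_{-\infty}^ua(u-s)\,\mathrm dW_s$ with any $a\in L^2(0,\infty)$, and let $J$ be compensated compound Poisson with all moments. Then (A3) holds for $(r,m,w)$ with $\delta_k^2\propto\mathbf 1\{k=0\}+\int_{(k-1)^+}^{k+1}a^2$. This covers rough and long-memory kernels.

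In this example the usual realized regressors also satisfy (A3). Let $s$ be the vector of conditional standard deviations of the $W^\perp$ parts of the $M$ intraday returns, and let $\bar s=s/|s|$. These parts can be generated as $s_i\{\zeta+(\epsilon_t-\bar s'\zeta)\bar s\}_i$, where $\zeta$ is a standard normal vector included in $\eta_t$. The intraday returns then satisfy (A3). So do Lipschitz functions of them, including the square roots of realized variance, the semivariances and median realized variance.

Set $\delta_k=0$ for $k<0$, and measure memory by
$$\theta_n^2=\frac1n\sum_{s\in\mathbb Z}\Big(\sum_{t=1}^n\delta_{t-s}\Big)^2.$$
We speak of *short memory* if $\sum_k\delta_k<\infty$, in which case $\theta_n\le\sum_k\delta_k$. If $\delta_k\propto(k+1)^{d-1}$ with $0<d<1/2$, then $\theta_n\asymp n^d$. The constants in the upper bounds below depend only on $(K_p)$, $\mathcal B$, $\mathcal I$ and the quantities named in the statement. They do not depend on $h$, $T$ or $(\delta_k)$.

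The first result concerns the hits $H_t=\mathbf 1\{R_{t,t+h}\le q_t\}$ of an arbitrary forecast.

**Lemma 1.** *Assume (A1)–(A3). Let $q_t$ and $a_t$ be $\mathcal F_t$-measurable, with $\|a_t\|_p\le K_p$ for all $p$. Then for every $p$ and all $1\le h\le T$,*
$$\Big\|\sum_{t=0}^{T-1}a_t\{H_t-\mathbb E_tH_t+G_t'(q_t)\}\Big\|_p\le C_p\,\theta_h\sqrt T.$$
*The conditions on $x_t$ are not used.*

**Proof.** See Appendix. □

Without the hedge the corresponding order is $\sqrt{hT}$. Hedging thus replaces $\sqrt h$ by the memory of volatility. This leads to the main result.

**Theorem 1.** *Let $1\le h\le T$.*

*(a) Under (A1)–(A3), for every $p$,*
$$\|\hat\beta_h-\beta_h\|_p\le C_p\,\theta_T/\sqrt T.$$

*(b) Assume (A1)–(A3), with $x_t$ exempt from (A3), and suppose that (3) holds for some $\beta\in\mathcal B$. For all $\lambda,\varepsilon>0$ there is a constant $C$ such that*
$$\mathbb P\Big(|\hat\beta_h-\beta_h|>C\theta_h/\sqrt T\ \text{ and }\ T^{-1}\textstyle\sum_{t=0}^{T-1}x_tx_t'\succeq\lambda I\Big)\le\varepsilon.$$

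*(c) Let $\alpha\ne1/2$, $x_t=1$, $m_t=0$ and $\log w_t=\mu+U_t$, where $|\mu|\le1$ and $U$ is a given Gaussian ARFIMA$(0,d,0)$ process with $0\le d<1/2$. Let $\mathcal B$ contain the standardized quantiles. These models satisfy (A1)–(A3) with $\theta_T\asymp T^d$. There is $c>0$, independent of $h$ and $T$, such that every estimator $\check\beta$ based on $(r_t,w_t)_{1\le t\le2T}$ has $\sup_\mu\mathbb E|\check\beta-\beta_h|\ge cT^{d-1/2}$.*

**Proof.** See Appendix. □

Under short memory, a quantile at any horizon up to $T$ is therefore estimable at the rate of a one-day quantile. Part (c) shows that (a) is sharp in the minimax sense at every horizon, under short and long memory. Part (b) says that, when the model is correct, only the memory within the horizon matters. We do not claim that (b) is sharp under long memory.

Some restriction on the drift is necessary. With iid normal returns of unknown mean, the mean alone contributes an error of order $\sqrt{h/T}$; Fama and French (2018) discuss the practical size of this effect. For a constant drift, this is the only part of the problem that suffers from overlap.

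**Corollary 1.** *Assume (A1)–(A3), but suppose that $\mu+r_t$ is observed for an unknown constant $\mu$. Subtract the sample mean, rounded to a multiple of $T^{-1/2}$, and compute the simplest version of the hedged estimator. It estimates the coefficient $\beta_h$ of the centered returns with error $O_p(\theta_T/\sqrt T)$, uniformly in $\mu$ and $1\le h\le T$.*

**Proof.** See Appendix. □

## 5 Competing Estimators

### 5.1 Direct quantile regression

Under short memory, define
$$\kappa=\mathbb Er_0^3+3\sum_{k\ge1}\mathbb Er_0r_k^2,\qquad\omega^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(v_0,v_k).$$
A consistent estimator of $\kappa$ with bounded moments is
$$\hat\kappa=T^{-1}\sum_{t=n+1}^T\big(r_t^3+3r_t^2R_{t-n-1,t-1}\big),\qquad n=\lfloor T^{1/4}\rfloor.$$
Indeed, by (7) below, each of the $n+1$ sample moments involved is within $O(T^{-1/2})$ of its mean in every $L^p$. Let $z=\Phi^{-1}(\alpha)$, $\iota=(1,0,\dots,0)'$ and
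$$c_1=2\int_0^1\sqrt{\frac{1-u}{1+u}}\;e^{z^2u/(1+u)}\,\mathrm du,\qquad c_2=\frac{\alpha(1-\alpha)}{\phi(z)^2}-1.$$

**Theorem 2.** *Fix a process satisfying (A1)–(A3) with short memory. Suppose that the first regressor equals one, that $\sigma z\iota$ is interior to $\mathcal B$, and that $\hat\kappa\to\kappa$ in probability. If $h\to\infty$ and $h/T\to0$, then*
$$\sqrt{T/h}\,(\tilde\beta_h-\beta_h)\Rightarrow\iota\,N(0,c_1\sigma^2),\qquad\sqrt T\,(\hat\beta_h-\beta_h)\Rightarrow\iota\,N\Big(0,\frac{c_2\,\omega^2}{2\sigma^2}\Big).$$

**Proof.** See Appendix. □

In this regime the error of the fitted quantile comes from the intercept, and the relative efficiency of the direct estimator vanishes at rate $1/h$. For iid normal returns, $v_t=r_t^2$ and $\alpha=0.05$, we have $c_1\approx2.39$ and $c_2\approx3.47$, so the ratio of asymptotic variances is about $0.69h$. Persistent volatility raises $\omega^2$ and lowers the constant in this ratio. If $\omega^2>0$, any consistent estimator of it from the daily series $v_t$ yields a confidence interval for the intercept. No density estimate is needed.

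### 5.2 Scaling rules

Let $x_t=1$. The square-root-of-time rule estimates $\beta_h$ by $\hat\sigma z$. Under the conditions of Theorem 2, Lemma 3 in the Appendix gives
$$\beta_h=\sigma z+\frac{\kappa(z^2-1)}{6\sigma^2\sqrt h}+o(h^{-1/2}).$$
If $\kappa(z^2-1)\ne0$ and $h\asymp\sqrt T$, this rule and the direct estimator both have errors of order $T^{-1/4}$. The hedged estimator has error of order $T^{-1/2}$.

Adding finitely many cumulants does not remove the bias uniformly. Let $m_t=\eta_t$ be standard normal and
$$w_t=1+h^{-1/2}f\Big(h^{-1/2}\sum_{k=1}^h\eta_{t-k}\Big),$$
where $f$ is Lipschitz and $|f|\le1/2$. The $K_p$ and $\sum_k\delta_k$ are bounded in $h$, so Theorem 1 gives the rate $T^{-1/2}$. Write $f=\sum_kf_k\mathit{He}_k$ in Hermite polynomials. Conditioning on $\eta$, expanding in the variance and using Mehler's formula gives
$$\mathbb P(R_{0,h}\le y\sqrt h)=\Phi_0(y,2)+\frac1{2\sqrt h}\sum_k\frac{(-1)^kf_k}{k+1}\Phi_{k+2}(y,2)+o(h^{-1/2}).$$
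Take $f\neq0$ with $f_0=\dots=f_n=0$. By the same expansion, the first $n+2$ moments of $R_{0,h}/\sqrt h$ are Gaussian up to $O(1/h)$. Its distribution function nevertheless differs from the Gaussian one at order $h^{-1/2}$.

## 6 Efficiency

We now ask whether the martingale property can be exploited further. Suppose that $r_t$ is the sum of $M\ge1$ causal intraday returns $\Delta_{t,i}$ with all moments finite. For $0\le i<M$, let $\mathcal F_{t,i}$ be generated by $\mathcal F_{t-1}$ and the first $i$ of them, and let $\mathcal F_{t,M}=\mathcal F_t$. Assume that $\mathbb E[\Delta_{t,i}\mid\mathcal F_{t,i-1}]=0$.

Call a proxy *tradable* if $v_t=r_t^2-\sum_ia_{t,i}\Delta_{t,i}$ for causal, $\mathcal F_{t,i-1}$-measurable positions $a_{t,i}$ with all moments finite. Realized variance corresponds to $a_{t,i}=2\sum_{l<i}\Delta_{t,l}$. Let $\omega_*^2$ be the infimum of $\omega^2$ over tradable proxies.

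Let $\Pi_s\in C[0,1]$ be the linear interpolation of $\Pi_s(i/h)=R_{s-1-i,s-1}/(\sigma\sqrt h)$, $i=0,\dots,h$. This is the recent price path, read backwards. Consider the perturbed laws
$$\frac{\mathrm d\mathbb Q_{T,u}}{\mathrm d\mathbb P}=\prod_{s=1}^{T+h}\big\{1+uT^{-1/2}b(\Pi_s)\gamma_s\big\},\qquad u\in\mathbb R,\tag{6}$$
which are well defined for large $T$. Here $b$ is bounded and Lipschitz, and $\gamma_s$ is bounded and causal, with $\mathbb E_{s-1}\gamma_s=0$ and $\mathbb E[\gamma_s\Delta_{s,i}\mid\mathcal F_{s,i-1}]=0$ for all $i$. Under these laws the sampled price remains a martingale, although (2) may fail.

Let $\beta_h(\mathbb Q)$ minimize over $\mathcal B$ the $\mathbb Q$-expectation of the sample check loss. An estimator $\check\beta$ of the intercept is *regular* if $\sqrt T\{\check\beta-\iota'\beta_h(\mathbb Q_{T,u})\}$ has the same limit law under every sequence (6).

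**Theorem 3.** *Assume the conditions of Theorem 2 and of this section.*

*(a) For every tradable proxy, $\iota'\hat\beta_h$ is regular.*

*(b) The limit law of any regular estimator is the convolution of $N\big(0,c_2\omega_*^2/(2\sigma^2)\big)$ with another law. This holds even if the estimator uses all of $\mathcal F_{T+h}$.*

**Proof.** See Appendix. □

Efficient estimation of a long-horizon quantile therefore reduces to choosing a variance proxy, and the best choice does not depend on $\alpha$. Suitable proxies come arbitrarily close to the bound, provided that the information determining their positions is observed.

In model (1) with $\varrho=0$ and no jumps, realized variance attains the bound exactly. The variable $g_t$ in the proof of Theorem 2 is then an even function of each conditionally symmetric intraday return, so it is orthogonal to all trading gains.

## 7 Conclusion

For the stochastic volatility martingales considered here, the factor $h$ lost by direct quantile regression can be recovered without specifying the dynamics. Hedging the check loss gives a rate that is uniform in the horizon and, away from the median, minimax. Under short memory and at long horizons, the remaining variance is governed by the long-run variance of a realized measure, and the best such measure determines the efficiency bound.

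Our proofs need an independent Gaussian component in returns and finite moments of all orders. Extensions to GARCH-type feedback and heavy tails remain open. We have not studied finite-sample performance numerically.

## Appendix: Proofs

### A.1 Preliminaries

Write $X=\mathcal O(a)$ if $\|X\|_p\le C_pa$ for every $p$. Write $X=o(a)$ if $\|X\|_p/a\to0$ for every $p$, uniformly in all free indices and thresholds. By Hölder's inequality, these bounds can be multiplied.

*Projections.* Let $\mathcal P_s=\mathbb E_s-\mathbb E_{s-1}$. If $X^*$ is obtained from $X$ by resampling $\xi_s$, then $\mathcal P_sX=\mathbb E_s(X-X^*)$. For martingale differences and $p\ge2$, Burkholder's inequality gives $\|\sum D_s\|_p^2\le C_p\sum\|D_s\|_p^2$. Hence, for a causal process $X_t$,
$$\Big\|\sum_{t=1}^n(X_t-\mathbb EX_t)\Big\|_p^2\le C_p\sum_s\Big(\sum_{t=1}^n\|\mathcal P_sX_t\|_p\Big)^2.\tag{7}$$
In particular, centered sums of a polynomial in $(r_t,m_t,w_t)$ are $\mathcal O(\theta_n\sqrt n)$, and $\hat\sigma^2-\sigma^2=\mathcal O(\theta_T/\sqrt T)$.

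*Memory.* We have $\theta_n^2=\sum_{|k|<n}(1-|k|/n)\sum_i\delta_i\delta_{i+k}$. Thus $\theta_n$ is nondecreasing and $2\theta_{2n}^2\ge(\sum_{k\le n}\delta_k)^2$. By the triangle inequality, $\theta_n\sqrt n$ is subadditive. Consequently
$$1\le\theta_n\le\sqrt n,\qquad\sum_{k\le n}\delta_k\le2\theta_n,\qquad\theta_T\sqrt{h/T}\le2\theta_h\quad(h\le T).\tag{8}$$

*Envelope.* Put $N=\sum_{k=1}^nm_{a+k}$ and $V=\sum_{k=1}^nw_{a+k}$. By (A1),
$$F_{a,n}(y):=\mathbb P(R_{a,a+n}\le y\mid\mathcal F_a)=\mathbb E_a\Phi_0(y-N,V),$$
and the $i$-th derivative is $F_{a,n}^{(i)}(y)=\mathbb E_a\Phi_i(y-N,V)$.

Call a pair $(N,V)$ *tame* if $N/\sqrt n$, $V/n$ and $n/V$ are $\mathcal O(1)$. The pair above is tame by the Burkholder and Jensen inequalities. Let $\ell_n(y)=(1+|y|/\sqrt n)^{-1}$, abbreviated to $\ell$. For $i\ge1$ the function $(1+|u|)\phi^{(i-1)}(u)$ is bounded, and
$$1+|y|/\sqrt n\le\big(1+|y-N|/\sqrt V\big)\big(1+\sqrt{V/n}+|N|/\sqrt n\big).$$
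Every tame pair therefore satisfies
$$\Phi_i(y-N,V)=\ell\,\mathcal O(n^{-i/2}),\qquad i\ge1.\tag{9}$$
The same bound holds for the supremum over a segment joining two tame pairs. Together with $\partial_v\Phi_i=\Phi_{i+2}/2$, this controls all Taylor remainders below. In each use, $\ell$ is measurable with respect to every conditioning field, so it factors out of conditional expectations.

*Localization.* Let $y=q_t-R_{t,t+h-j}$, where $q_t$ is $\mathcal F_t$-measurable and $j\le h/2$. Given $\mathcal F_t$ and all the $\eta$'s, $y$ is normal with a variance $V$ such that $h/V=\mathcal O(1)$. Since $\int\ell_j(y)^2\,\mathrm dy=2\sqrt j$,
$$\|\ell_j(y)\|_p\le C(j/h)^{1/(2p)},\qquad p\ge2.\tag{10}$$
For $h/2<j\le h$ this bound is trivial.

*Averaging.* Let $\chi_k$ be a fixed causal process with all moments finite. If an array satisfies $b_k=\mathcal O(1)$ and $b_{k+1}-b_k=o(1)$ as $n\to\infty$, then
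$$n^{-1}\sum_{k=1}^nb_k(\chi_k-\mathbb E\chi_k)=o(1).\tag{11}$$
To see this, freeze $b_k$ on blocks of fixed length and let $n\to\infty$. Then let the block length grow and apply the mean ergodic theorem.

### A.2 The daily revision of a hit probability

**Lemma 2.** *Let a star denote resampling of $\xi_s$ for some $s\le a$. Let $\mathcal F_k^*$ be $\mathcal F_k$ enlarged by the copy, and put $\bar\delta=\sum_{k=1}^n\delta_{a+k-s}$. For $\mathcal F_a^*$-measurable $y$,*
$$F_{a,n}(y)-F^*_{a,n}(y)=\ell_n(y)\,\mathcal O(\bar\delta/n).$$

**Proof.** Take $a=0$ and write $\mathbb E_k^*$ for expectation given $\mathcal F_k^*$. Both $N-N^*$ and $V-V^*$ are $\mathcal O(\bar\delta)$. The variables $m_k-m_k^*$, $k\ge1$, are $\mathcal F_k^*$-martingale differences, so also $N-N^*=\mathcal O(1)$. Hence $(N-N^*)^2=\mathcal O(\bar\delta)$. With $A=\Phi_1(y-N,V)$, Taylor's formula and (9) give
$$F_{0,n}(y)-F^*_{0,n}(y)=-\mathbb E_0^*[A(N-N^*)]+\ell\,\mathcal O(\bar\delta/n).$$
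By orthogonality of martingale differences,
$$\mathbb E_0^*[A(N-N^*)]=\sum_{k=1}^n\mathbb E_0^*\big[(m_k-m_k^*)(\mathbb E_k^*-\mathbb E_{k-1}^*)A\big].$$
Resampling $\xi_k$ leaves $y$ unchanged. It changes $N$ by $\mathcal O(1)$ and, by (8), changes $V$ by $\mathcal O(\sqrt n)$. By (9) it therefore changes $A$ by $\ell\,\mathcal O(1/n)$. Thus $(\mathbb E_k^*-\mathbb E_{k-1}^*)A=\ell\,\mathcal O(1/n)$, and the sum is $\ell\,\mathcal O(\bar\delta/n)$. □

**Lemma 3.** *For $\mathcal F_a$-measurable $y$ and each fixed $i\ge0$,*
$$F^{(i)}_{a,n}(y)=\Phi_i(y,n\sigma^2)+\ell_n(y)\,\mathcal O(\theta_nn^{-(i+1)/2}).$$
*For a fixed short-memory process, as $n\to\infty$,*
$$F^{(i)}_{a,n}(y)=\Phi_i(y,n\sigma^2)-\frac{\kappa n}6\Phi_{i+3}(y,n\sigma^2)+\ell_n(y)\,o(n^{-(i+1)/2}).$$

**Proof.** Take $a=0$ and let $N_k,V_k$ be the partial sums of $m$ and $w$. Define
$$A_{i,k}=\Phi_i\big(y-N_k,\ V_k+(n-k)\sigma^2\big),$$
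$$\nu_k=m_k^2+w_k-\sigma^2,\qquad\tau_k=m_k^3+3m_k(w_k-\sigma^2).$$
All pairs involved are tame, and $\mathbb E\nu_k=0$. Taylor's formula gives
$$A_{i,k}-A_{i,k-1}=-A_{i+1,k-1}m_k+\tfrac12A_{i+2,k-1}\nu_k-\tfrac16A_{i+3,k-1}\tau_k+\ell\,\mathcal O(n^{-(i+4)/2}).$$
We sum over $k$ and apply $\mathbb E_0$. The first term vanishes. For the second, put $U_k=\mathbb E_k\sum_{l=k+1}^n\nu_l$. Summation by parts gives
$$\mathbb E_0\sum_{k=1}^nA_{i+2,k-1}\nu_k=A_{i+2,0}U_0+\sum_{k=1}^n\mathbb E_0\big[(A_{i+2,k}-A_{i+2,k-1})U_k\big].$$
Here $A_{i+2,k}-A_{i+2,k-1}=-A_{i+3,k-1}m_k+\ell\,\mathcal O(n^{-(i+4)/2})$, and $\mathbb E_{k-1}[m_kU_k]=\mathbb E_{k-1}[m_k\mathcal P_kU_k]$. Therefore
$$\mathbb E_0A_{i,n}-A_{i,0}=-\frac16\sum_{k=1}^n\mathbb E_0\big[A_{i+3,k-1}(\tau_k+3m_k\mathcal P_kU_k)\big]+\ell\,\mathcal R,\tag{12}$$
where $\|\mathcal R\|_p\le C_pn^{-(i+2)/2}(1+\max_k\|U_k\|_{2p})$.

By (7) and (8), $U_k=\mathcal O(\theta_n\sqrt n)$ and $\mathcal P_kU_k=\mathcal O(\theta_n)$. This proves the first claim. The same argument, with all sums stopped at $k\le n$, gives
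$$\mathbb E_0A_{i,k}=A_{i,0}+\ell\,\mathcal O(\theta_nn^{-(i+1)/2}).\tag{13}$$

Under short memory,
$$\|U_k\|_p^2\le C\sum_{b\ge0}\Big(\sum_{l=b+1}^{b+n}\delta_l\Big)^2\le C\sum_l\min(l,n)\delta_l=o(n),$$
so $\mathcal R=o(n^{-(i+1)/2})$. Next, $\tau_k+3m_k\mathcal P_kU_k$ differs from the causal process $\chi_k=\tau_k+3m_k\sum_{l>k}\mathcal P_k\nu_l$ by $\mathcal O(\sum_{l>n-k}\delta_l)$. The average of these errors over $k$ tends to zero. Moreover $\mathbb E\chi_k=\kappa$, because $\mathbb E\tau_k=\mathbb Er_k^3$ and $\mathbb Em_k\nu_l=\mathbb Er_kr_l^2$ for $l>k$.

Apply (11) with $b_k=n^{(i+3)/2}A_{i+3,k-1}/\ell$, whose increments are $\mathcal O(n^{-1/2})$. This allows us to replace $\chi_k$ by $\kappa$ in (12). Finally, (13) allows us to replace $\mathbb E_0A_{i+3,k-1}$ by $A_{i+3,0}$. □

**Lemma 4.** *Let $y$ be $\mathcal F_0$-measurable, let $H=\mathbf 1\{R_{0,j}\le y\}$, and evaluate each $\Phi_i$ at $(y,j\sigma^2)$. Then*
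$$\mathcal P_1H=-\Phi_1r_1+\ell_j(y)\,\mathcal O(\theta_j/j).$$
*For a fixed short-memory process, as $j\to\infty$,*
$$\mathcal P_1H=-\Big(\Phi_1-\frac{\kappa j}6\Phi_4\Big)r_1+\frac12\Phi_2\sum_{k\ge1}\mathcal P_1r_k^2+\ell_j(y)\,o(1/j).$$

**Proof.** For $j=1$, use (9) and the inequality $|H-\mathbf 1\{0\le y\}|\le\ell_1(y)(1+|r_1|)$.

Now fix $n\ge1$, let $j\ge2n$, and write $F=F_{n,j-n}$. Then
$$\mathbb E_nH=F(y-R_{0,n})=F(y)-R_{0,n}F'(y)+\tfrac12R_{0,n}^2F''(y)+\ell\,\mathcal O(j^{-3/2}),$$
where the constants in the remainder depend on $n$. By Lemma 2,
$$\mathcal P_1F(y)=\ell\,\mathcal O\Big(j^{-1}\sum_{k=n}^{j-1}\delta_k\Big),$$
with constants independent of $n$. Replacing $(j-n)\sigma^2$ by $j\sigma^2$ changes $\Phi_i$ by $\ell\,\mathcal O(nj^{-(i+2)/2})$. Taking $n=1$ and using (8), (9) and the first part of Lemma 3 proves the first claim.

For the second claim, Lemma 3 gives $F'(y)=\Phi_1-\kappa j\Phi_4/6+\ell\,o(1/j)$ and $F''(y)=\Phi_2+\ell\,o(1/j)$. The martingale property gives $\mathcal P_1R_{0,n}=r_1$ and $\mathcal P_1R_{0,n}^2=\sum_{k=1}^n\mathcal P_1r_k^2$. The claimed formula thus holds up to an additional error $\ell\,\mathcal O(j^{-1}\sum_{k\ge n}\delta_k)$. Let $j\to\infty$ and then $n\to\infty$. □

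### A.3 Uniform rates

**Proof of Lemma 1.** First replace $(\hat\sigma^2,\hat\kappa)$ by $(\sigma^2,\kappa_0)$ for a constant $\kappa_0$. Since $H_t-\mathbb E_tH_t=\sum_{s=t+1}^{t+h}\mathcal P_sH_t$, the sum in the lemma equals $\sum_{s=1}^{T+h-1}D_s$, where
$$D_s=\sum_ta_t\Big\{\mathcal P_sH_t+\Big(\Phi_1-\frac{\kappa_0j}6\Phi_4\Big)r_s-\frac12\Phi_2\cdot(r_s^2-v_s)\Big\}.\tag{14}$$
The sum in (14) runs over the sample windows containing day $s$, and there is at most one for each $j\le h$. The $D_s$ are martingale differences. By Lemma 4 and (9), each term in braces is $\ell_j(y)\,\mathcal O(\theta_j/j)$. By (10),
$$\|D_s\|_p\le C_p\theta_h\sum_{j=1}^hj^{-1}(j/h)^{1/(4p)}\le C_p'\theta_h.\tag{15}$$
Burkholder's inequality gives the bound $\mathcal O(\theta_h\sqrt T)$.

It remains to account for estimation. With $(\varsigma,\kappa_0)$ in place of $(\hat\sigma^2,\hat\kappa)$, write $\sum_ta_tG_t'(q_t)=A_0(\varsigma)+\kappa_0A_1(\varsigma)$. Differentiation in $\varsigma$ turns $\Phi_i$ into $j\Phi_{i+2}/2$, which has the same envelope (9). By Burkholder's inequality and (10), $A_0$ and its first two derivatives are $\mathcal O(\sqrt{hT})$ at each $\varsigma\in\mathcal I$, while $A_1$ and its first two derivatives are $\mathcal O(\sqrt T)$.

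The inequality $\sup_{\mathcal I}|f|\le|f(\sigma^2)|+\int_{\mathcal I}|f'|$ extends these bounds to the suprema of the functions and their first derivatives. The error due to estimation is therefore
$$(\hat\sigma^2-\sigma^2)\,\mathcal O(\sqrt{hT})+(\hat\kappa-\kappa_0)\,\mathcal O(\sqrt T).\tag{16}$$
With $\kappa_0=0$, this is $\mathcal O(\theta_h\sqrt T)$ by (8). □

**Proof of Theorem 1.** Put $q_t=\sqrt h\,x_t'\beta$ and
$$S_t=x_t\{F_{t,h}(q_t)-\alpha\},\qquad\bar L(\beta)=\frac1{T\sqrt h}\sum_{t=0}^{T-1}\mathbb E_t\rho_\alpha(R_{t,t+h}-q_t).$$
Then $\nabla\bar L=T^{-1}\sum_tS_t$ and $\nabla L=\mathbb ES_t$.

*Gradients.* Lemma 1 gives $\nabla(\hat L-\bar L)=\mathcal O(\theta_h/\sqrt T)$ at every $\beta$. By Lemma 2, (A3) and the bound $\sup_yF_{t,h}'(y)=\mathcal O(h^{-1/2})$,
$$\mathcal P_sS_t=\mathcal O\Big(\delta_{t-s}+h^{-1}\sum_{k=1}^h\delta_{t+k-s}\Big),\qquad s\le t,\tag{17}$$
uniformly over bounded $\beta$. Insert this into (7) and apply Minkowski's inequality over $k$. This gives $\nabla(\bar L-L)=\mathcal O(\theta_T/\sqrt T)$, and hence $\nabla(\hat L-L)=\mathcal O(\theta_T/\sqrt T)$.

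*Curvature.* Let $(N,V)$ refer to the window starting at $t$. For $\beta\in\mathcal B$, Jensen's inequality gives
$$\sqrt h\,F'_{t,h}(q_t)\ge f_t:=\exp\mathbb E_t\log\Big\{\sqrt{h/V}\;\phi\Big(\frac{C\sqrt h|x_t|+|N|}{\sqrt V}\Big)\Big\}.$$
Tameness implies $\log f_t=\mathcal O(1)$. Thus $\mathbb E[|x_t|^2\mathbf 1\{f_t<c\}]\to0$ as $c\downarrow0$, uniformly in $h$. Also,
$$\nabla^2\bar L\succeq c\,T^{-1}\sum_t\big(x_tx_t'-|x_t|^2\mathbf 1\{f_t<c\}I\big)\quad\text{on }\mathcal B.\tag{18}$$
Taking expectations shows that $L$ is strongly convex on $\mathcal B$, uniformly in $h$. In particular, $L(\beta)-L(\beta_h)\ge c'|\beta-\beta_h|^2$ on $\mathcal B$.

*From gradients to minimizers.* Let $D$ be a random locally Lipschitz function and let $p>\dim x_t$. Morrey's inequality bounds the oscillation of $D$ on a ball of radius $\rho$ by $C\rho$ times the $p$-th root of the average of $|\nabla D|^p$ over the ball. By Fubini's theorem,
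$$\Big\|\sup_{|\beta-\beta_h|\le\rho}|D(\beta)-D(\beta_h)|\Big\|_p\le C_p\,\rho\sup_{|\beta-\beta_h|\le\rho}\|\nabla D(\beta)\|_p.\tag{19}$$
Suppose that $\nabla D=\mathcal O(a)$ on bounded sets. Apply (19) and Markov's inequality at the radii $2^nua$, $n\ge1$, up to twice the diameter of $\mathcal B$. Summing over $n$ gives
$$\mathbb P\big(\exists\beta\in\mathcal B:\ |\beta-\beta_h|>ua,\ \ |D(\beta)-D(\beta_h)|\ge c'|\beta-\beta_h|^2\big)\le C_pu^{-p}.\tag{20}$$

*Part (a).* Take $D=\hat L-L$ and $a=\theta_T/\sqrt T$. Since $\hat L(\hat\beta_h)\le\hat L(\beta_h)$, (20) gives $\mathbb P(|\hat\beta_h-\beta_h|>ua)\le C_pu^{-p}$ for all large $p$. This proves (a).

*Part (b).* The coefficient in (3) minimizes $L$, so it equals $\beta_h$. At this coefficient, Lemma 3 gives $F_{t,h}(q_t)=\Phi_0(q_t,h\sigma^2)+\mathcal O(\theta_h/\sqrt h)$. Conditioning on $\Omega_t$ gives the same approximation for $\alpha$. Hence $S_t=\mathcal O(\theta_h/\sqrt h)$.

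Let $\psi_t=x_t\{H_t-\alpha+G_t'(q_t)\}$, computed with $(\sigma^2,0)$ in place of the estimates. By the preceding bound and (15), the sum of $\psi_t$ over at most $h$ consecutive indices is $\mathcal O(\theta_h\sqrt h)$. The variable $\psi_t$ is $\Omega_{t+h}$-measurable and has mean zero given $\Omega_t$. Sums over alternate blocks of length $h$ are therefore martingale differences, and $\sum_{t<T}\psi_t=\mathcal O(\theta_h\sqrt T)$. Using (15) again, $\nabla\bar L(\beta_h)=\mathcal O(\theta_h/\sqrt T)$.

Now take $D(\beta)=\hat L(\beta)-\bar L(\beta)+\beta'\nabla\bar L(\beta_h)$, whose gradient is $\mathcal O(\theta_h/\sqrt T)$. The function $\hat L-D$ has zero gradient at $\beta_h$. Choose $c$ small. By (18) and Markov's inequality, its Hessian is at least $(c\lambda/2)I$ on the event $T^{-1}\sum x_tx_t'\succeq\lambda I$, outside a set of probability $\varepsilon/2$. Then (20) proves (b).

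*Part (c).* The assumptions follow from lognormality and the order of the ARFIMA moving average coefficients. Scaling gives $\beta_h(\mu)=e^{\mu/2}\beta_h(0)$. The variable $R_{0,h}/\sqrt h$ is symmetric with a density bounded uniformly in $h$, so $|\beta_h(0)|\ge c|\alpha-1/2|$.

Compare $\mu=0$ with $\mu=T^{d-1/2}$. The Kullback–Leibler divergence between the two laws is $\mu^2\mathbf 1'\Sigma^{-1}\mathbf 1/2$, where $\Sigma$ is the covariance matrix of $(U_1,\dots,U_{2T})$. This is bounded, because $\mathbf 1'\Sigma^{-1}\mathbf 1\asymp T^{1-2d}$ (Adenstedt, 1974). The two targets are at distance of order $T^{d-1/2}$, and Le Cam's two-point bound completes the proof. □

**Proof of Corollary 1.** The demeaned returns have the form $r_t+c$. With probability at least $1-C/A$, we have $\sum_{t=1}^{2T}1/w_t\le AT$ and $c$ is one of at most $2A+1$ deterministic values with $|c|\le A/\sqrt T$. It suffices to treat one such value.

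Put $c_t=c\,\mathbf 1\{\sum_{s=1}^t1/w_s\le AT\}$ for $1\le t\le2T$, and $c_t=0$ otherwise. Define
$$\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\exp\Big(-\sum_tc_tw_t^{-1/2}\epsilon_t-\frac12\sum_tc_t^2/w_t\Big).$$
Since $\sum c_t^2/w_t\le A^3$, this density and its reciprocal have bounded moments of all orders. Bounds of type $\mathcal O$ therefore transfer between $\mathbb P$ and $\mathbb Q$.

Under $\mathbb Q$, the innovations $(\eta_t,\epsilon_t+c_tw_t^{-1/2})$ have the original law and generate the same filtration. Lemma 1 requires its weights and thresholds only to be adapted, so it applies to the returns $r_t+c_t$. The functions $F_{t,h}$ are unchanged, because they depend only on $\eta$. Thus the criterion computed from $r_t+c_t$ satisfies $\nabla(\hat L-\bar L)=\mathcal O(\theta_h/\sqrt T)$ under $\mathbb Q$, and hence under $\mathbb P$. The rest of the proof of Theorem 1(a) is unchanged. On the event above, $c_t=c$ throughout the sample. □

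### A.4 Limit theory

**Proof of Theorem 2.** Let $\beta_\infty=\sigma z\iota$ and $\bar x=\mathbb Ex_t$. Lemma 3 gives $\nabla L(\beta_\infty)\to0$, so $\beta_h\to\beta_\infty$ by strong convexity. It also gives
$$\nabla^2L(\beta_T)\to\mathcal J=\sigma^{-1}\phi(z)\,\mathbb Ex_tx_t'$$
for every deterministic sequence $\beta_T\to\beta_\infty$. Since the first regressor is one, $\mathcal J^{-1}\bar x=\sigma\iota/\phi(z)$.

Define
$$g_s=\sum_{k\ge0}\mathcal P_sv_{s+k}=\sum_{k\ge0}\mathcal P_sr_{s+k}^2-(r_s^2-v_s).$$
The series converge absolutely in every $L^p$. Orthogonality of the projections gives $\mathbb Eg_s^2=\omega^2$. For $i=1,2$ and a standard Brownian motion $B$, put
$$\Gamma_{i,s}=\frac1h\sum_{j=1}^h\Phi_i\big(z-\Pi_s(1-j/h),\,j/h\big),\qquad\Gamma_i=\int_0^1\Phi_i(z-B_u,1-u)\,\mathrm du,$$
where $\Pi_s$ is the path defined in Section 6.

*Step 1: expansion of the gradient.* We claim that, for every deterministic $\beta_T\to\beta_\infty$,
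$$\sqrt T\,\nabla(\hat L-L)(\beta_T)=\bar xZ_T+o(1),\qquad Z_T=\frac1{2\sigma^2\sqrt T}\sum_{s=1}^T\Gamma_{2,s}\,g_s.\tag{21}$$
By (16), we may replace $(\hat\sigma^2,\hat\kappa)$ by $(\sigma^2,\kappa)$. Lemma 3 gives $S_t=o(1)$. By (17) and dominated convergence,
$$\sum_{k\ge0}\|\mathcal P_0S_k\|_p\le\sum_k\min(2\|S_0\|_p,C\delta_k)+C\sum_l\min(l/h,1)\delta_l\to0.$$
Hence $\sqrt T\,\nabla(\bar L-L)=o(1)$ by (7).

It remains to treat (14) with $a_t=x_t$. For $h\le s\le T$, the second part of Lemma 4 and (10) give
$$D_s=\frac{g_s}{2\sigma^2}\cdot\frac1h\sum_{j=1}^hx_t\,\Phi_2\big(x_t'\beta_T/\sigma-\Pi_s(1-j/h),\,j/h\big)+o(1),\qquad t=s-1-h+j.$$
By (10), the terms with $j\le\varepsilon h$ contribute at most $C_p\varepsilon^{1/(4p)}$ in $L^p$, both here and in $\Gamma_{2,s}$. On the remaining range $\Phi_2$ is bounded and Lipschitz. There we may replace $x_t'\beta_T/\sigma$ by $z$, and then $x_t$ by $\bar x$ using (11). Letting $\varepsilon\downarrow0$ gives $D_s=\bar x\,\Gamma_{2,s}g_s/(2\sigma^2)+o(1)$.

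The errors are martingale differences, and the at most $2h$ other values of $s$ contribute $\mathcal O(1)$ each. Since $h/T\to0$, Burkholder's inequality proves (21).

*Step 2: a law of large numbers.* For a bounded Lipschitz functional $b$ and a fixed causal process $\chi_s$ with all moments finite,
$$T^{-1}\sum_{s=1}^Tb(\Pi_s)\chi_s\to\mathbb Eb(B)\,\mathbb E\chi_0\quad\text{in }L^1.\tag{22}$$
Since $\|\Pi_{s+1}-\Pi_s\|_\infty=o(1)$, (11) reduces this to the case $\chi_s=1$. Fix an integer $n$. By the invariance principle for stationary ergodic martingale differences (Billingsley, 1968, Theorem 23.1), the average of $b(\Pi_s)$ over $nh$ consecutive days converges in law to $n^{-1}\int_0^nb(B_u-B_{u-\cdot})\,\mathrm du$, with $B$ two-sided. The integrand is bounded, stationary and 1-dependent, so this limit has mean $\mathbb Eb(B)$ and variance $O(1/n)$. Splitting the sample into such blocks and letting $n\to\infty$ proves (22).

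The functional $b_{i,\varepsilon}(\pi)=\int_0^{1-\varepsilon}\Phi_i(z-\pi(u),1-u)\,\mathrm du$ is bounded and Lipschitz. By (10), $\limsup_h\|\Gamma_{i,s}-b_{i,\varepsilon}(\Pi_s)\|_p\to0$ as $\varepsilon\downarrow0$. The same density bound shows that $b_{i,\varepsilon}(B)\to\Gamma_i$ in every $L^p$. Thus (22) extends to $\Gamma_{i,s}^2$ and to $\Gamma_{i,s}b(\Pi_s)$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) now gives
$$Z_T\Rightarrow N\big(0,\ \omega^2\,\mathbb E\Gamma_2^2/(4\sigma^4)\big).$$

*Step 3: the constants.* The processes $Y_i(u)=\Phi_i(z-B_u,1-u)$ are martingales on $[0,1)$, with $\mathrm dY_i=-Y_{i+1}\,\mathrm dB$. Hence $\mathbb E\Gamma_i^2=2\int_0^1(1-u)\,\mathbb EY_i(u)^2\,\mathrm du$. Since $Y_0(u)\to\mathbf 1\{B_1\le z\}$ as $u\uparrow1$, two applications of the Itô isometry give
$$\alpha(1-\alpha)=\int_0^1\mathbb EY_1(u)^2\,\mathrm du=\phi(z)^2+\int_0^1(1-u)\,\mathbb EY_2(u)^2\,\mathrm du.$$
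Thus $\mathbb E\Gamma_2^2=2\phi(z)^2c_2$. Also, $\mathbb EY_1(u)^2$ is the standard bivariate normal density with correlation $u$, evaluated at $(z,z)$. This gives $\mathbb E\Gamma_1^2=\phi(z)^2c_1$.

*Step 4: the estimators.* Because (21) holds along every deterministic sequence, its $L^p$ error tends to zero uniformly over shrinking balls around $\beta_h$. Apply (19) to $\hat L(\beta)-L(\beta)-T^{-1/2}\beta'\bar xZ_T$. Uniformly over bounded $u$,
$$T\{\hat L(\beta_h+u/\sqrt T)-\hat L(\beta_h)\}=u'\bar xZ_T+\tfrac12u'\mathcal Ju+o_p(1).$$
Theorem 1(a) gives tightness of the minimizer, so
$$\sqrt T(\hat\beta_h-\beta_h)=-\frac{\sigma}{\phi(z)}\,\iota Z_T+o_p(1).\tag{23}$$
This proves the second limit in the theorem.

For the direct estimator, the first part of Lemma 4 shows that $\sum_tx_t\mathcal P_sH_t=\mathcal O(\sqrt h)$ at every $\beta$, where the sum is over windows containing day $s$. Hence (20) applies with $a=\sqrt{h/T}$. Along $\beta_T\to\beta_\infty$, the argument of Step 1 shows that this sum equals $-\sqrt h\,\bar x\,\Gamma_{1,s}r_s/\sigma+o(\sqrt h)$. Steps 2 to 4, at the scale $\sqrt{h/T}$, give the variance $\sigma^2\mathbb E\Gamma_1^2/\phi(z)^2=c_1\sigma^2$. □

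**Proof of Theorem 3.** Fix a tradable proxy and a sequence (6). Write $\mathbb Q=\mathbb Q_{T,u}$ and $\Lambda=\mathrm d\mathbb Q/\mathrm d\mathbb P$. Then $\mathbb E\Lambda^2\le(1+C/T)^{2T}$ is bounded. By (22),
$$\log\Lambda=u\,T^{-1/2}\sum_{s=1}^Tb(\Pi_s)\gamma_s-\tfrac12u^2I_0+o_p(1),\qquad I_0=\mathbb Eb(B)^2\,\mathbb E\gamma_1^2.$$
The normalized sum and $Z_T$ are jointly asymptotically normal, with covariance
$$k_0=\frac1{2\sigma^2}\,\mathbb E[\Gamma_2b(B)]\;\mathbb E[g_1\gamma_1].$$
By Le Cam's third lemma, the limit law of $Z_T$ under $\mathbb Q$ is shifted by $uk_0$. The moments of $Z_T$ under $\mathbb Q$ are bounded by the Cauchy–Schwarz inequality, so $\mathbb E_{\mathbb Q}Z_T\to uk_0$.

*Part (a).* Let $L^\circ$ be (5) computed with the constants $(\sigma^2,\kappa)$. The hedging gains have mean zero under $\mathbb Q$, so $\beta_h(\mathbb Q)$ minimizes $L_{\mathbb Q}=\mathbb E_{\mathbb Q}L^\circ$. Uniformly on $\mathcal B$,
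$$\nabla(L_{\mathbb Q}-L)=\mathbb E[\Lambda\,\nabla(L^\circ-L)]=O(T^{-1/2}).$$
Strong convexity of $L$ gives $\beta_h(\mathbb Q)-\beta_h=O(T^{-1/2})$. The first-order condition for $\beta_h(\mathbb Q)$ and (21) then give
$$\sqrt T\{\beta_h(\mathbb Q)-\beta_h\}\to-\frac{\sigma}{\phi(z)}\,uk_0\,\iota.\tag{24}$$
By contiguity, (23) holds under $\mathbb Q$. The shift of the estimator equals the shift (24) of the target, which proves regularity.

*Part (b).* For $I_0>0$, the family indexed by $u$ is locally asymptotically normal with information $I_0$, and its parameter has the derivative given by (24). By the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), the limit law of a regular estimator has a centered normal factor with variance
$$\frac{\sigma^2k_0^2}{\phi(z)^2I_0}=\frac1{4\sigma^2\phi(z)^2}\cdot\frac{(\mathbb E[\Gamma_2b(B)])^2}{\mathbb Eb(B)^2}\cdot\frac{(\mathbb E[g_1\gamma_1])^2}{\mathbb E\gamma_1^2}.\tag{25}$$
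With $b=b_{2,\varepsilon}$ and $\varepsilon\downarrow0$, the middle factor tends to $\mathbb E\Gamma_2^2=2\phi(z)^2c_2$.

It remains to make the last factor approach $\omega_*^2$, which we may assume positive. Changing the tradable proxy adds a day-one trading gain to $g_1$. Let $g_*$ be the residual from projecting $g_1$ on the $L^2$ closure of these gains. Then $\mathbb Eg_*^2=\omega_*^2$, and $\mathbb E[g_1\gamma_1]=\mathbb E[g_*\gamma_1]$ for every $\gamma$ allowed in (6). We construct such $\gamma$ with $\gamma_1\to g_*$ in $L^2$.

Write $\mathbb E^i$ for expectation given $\mathcal F_{1,i}$, and put $e_i=(\mathbb E^i-\mathbb E^{i-1})g_*$. Then $g_*=\sum_ie_i$ and $\mathbb E^{i-1}[e_i\Delta_{1,i}]=0$. Let $e_i^n$ be $e_i$ clipped to $[-n,n]$. With the convention $0/0=0$, set
$$\lambda_i=\frac{\mathbb E^{i-1}[e_i^n\Delta_{1,i}]}{\mathbb E^{i-1}|\Delta_{1,i}|},\qquad\mu_i=\mathbb E^{i-1}[e_i^n-\lambda_i\operatorname{sgn}\Delta_{1,i}],$$
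$$\gamma_1=\sum_{i=1}^M\big(e_i^n-\mu_i-\lambda_i\operatorname{sgn}\Delta_{1,i}\big)\,\mathbf 1\{|\lambda_i|+|\mu_i|\le1\}.$$
Each summand is a bounded martingale difference that is conditionally orthogonal to $\Delta_{1,i}$. The time shifts of $\gamma_1$ therefore satisfy the requirements of (6). As $n\to\infty$, $\lambda_i$ and $\mu_i$ tend to zero almost surely, and $\gamma_1\to g_*$ in $L^2$ by dominated convergence.

The variances (25) thus approach $c_2\omega_*^2/(2\sigma^2)$. The complementary convolution factors form a tight family, and passing to a weakly convergent subsequence proves (b). □
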